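# On the generic identifiability of partially observed Markov decision processes under all policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Results on the adaptive control of partially observed Markov decision processes often presuppose an estimator that is consistent under every policy. We determine how many unknown parameters this allows in a generic model. The models have $N\ge2$ states, $M\ge2$ observations, finitely many actions, and a strictly positive kernel that is Lipschitz in a parameter ranging over a compact subset of $\mathbb R^d$. Generic means after almost every affine perturbation of the kernel that preserves positivity. If $2d<(M-1)(2N-1)$, maximum likelihood is generically consistent at every parameter, uniformly over all policies. If $d<(M-1)N^2$, it generically has mean square error $O(1/t)$ at almost every parameter, again uniformly over all policies. Both thresholds are sharp, and neither depends on the number of actions.

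*Keywords:* Adaptive control; Markov decision processes; Closed-loop identification

## 1. Introduction

Hsu and Arapostathis [1] study certainty equivalence control of a finite partially observed Markov decision process (POMDP). They take as given a sequence of estimates that converges to the true parameter under every admissible policy [1, Assumption 3.2], and they remark that such estimates exist in many cases. We ask how many parameters a typical model can have before they cease to exist. The difficulty is that a policy may be deterministic, may have unbounded memory, and may happen to conceal the difference between two models.

For completely observed chains, consistency under all policies goes back to Mandl [2], and the consequences of its failure to Borkar and Varaiya [3]. For POMDPs with finite parameter sets, [4] assumes that any two parameters predict the next observation differently after every history. With $M$ observations, that condition cannot hold on an open set of dimension greater than $M-1$, and for continuous parameters [4] postulates an estimator. Generic identifiability is well understood without control [5,6], and its computational complexity is studied in [7]. With control, [8,9] recover parameters from data collected by randomized exploring policies, and [10] treats belief-based policies under observability and ergodicity assumptions, with at least as many observations as states.

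We impose no exploration, and no relation between the numbers of states, observations and actions. For positive Lipschitz families with $N\ge 2$ states, $M\ge2$ observations and finitely many actions, the answer is governed by

$$\alpha\triangleq(M-1)(2N-1),\qquad \beta\triangleq(M-1)N^2 .$$

A generic $d$-parameter family can be identified under all policies at every parameter when $2d<\alpha$, and at almost every parameter when $d<\beta$. Once either inequality fails, so does the corresponding conclusion, on an open set of families and already under a constant policy. Thus feedback does not lower either threshold.

Genericity is understood as in the embedding theorems of Sauer, Yorke and Casdagli [11], and we use the dimension count familiar from Whitney's theorem. A deterministic relative is the theorem of Gauthier and Kupka [12] on generic observability for all inputs, which needs more outputs than inputs. Our main step is Lemma 4.3, which shows that the pairs of kernels that some policy can confuse have codimension at least $\alpha$.

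Section 2 fixes the notation. Section 3 presents the assumptions and the estimator. Section 4 studies matrix products selected by feedback, and Section 5 contains the main results.

## 2. The POMDP model

The state space is $\mathcal S=\{1,\dots,N\}$ and the observation space is $\mathcal Y=\{1,\dots,M\}$, with $N,M\ge2$. The action space $\mathbb U$ is finite. As in [1], the dynamics are given by a *kernel*

$$Q(y,u)_{ij}=\mathrm{Prob}(X_{t+1}=j,\ Y_{t+1}=y\mid X_t=i,\ U_t=u).$$

Let $\mathbf 1$ denote a column of ones. We write $\mathcal Q$ for the affine space of real arrays satisfying $\sum_yQ(y,u)\mathbf 1=\mathbf 1$ for all $u$, and $\mathcal Q_0$ for the parallel vector space. The elements of $\mathcal Q$ with positive entries form the open convex set $\mathcal Q_+$. All three have dimension

$$D\triangleq|\mathbb U|D_1,\qquad D_1\triangleq MN^2-N .$$

Distributions on $\mathcal S$ are row vectors and form the simplex $\Delta$, with the $\ell^1$ norm $\|\cdot\|$. The initial distribution $\psi_0$ is fixed.

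A *policy* is a map $\pi$ from finite words over $\mathcal Y$ to $\mathbb U$, and $U_t=\pi(Y_1\cdots Y_t)$. The set of policies is $\Pi$. For any array $R(y,u)$ of square matrices and any word $w=y_1\cdots y_k$, put

$$R^\pi(w)\triangleq R\bigl(y_1,\pi(\emptyset)\bigr)R\bigl(y_2,\pi(y_1)\bigr)\cdots R\bigl(y_k,\pi(y_1\cdots y_{k-1})\bigr).$$

The probability of observing $w$ from the distribution $\psi$ is then $\psi Q^\pi(w)\mathbf 1$. An array that does not depend on $u$ is called *action-free*, and we write its products as $R(w)$.

A *controller* consists of a finite set $Z$, an initial state $z_0\in Z$, and maps $a:Z\to\mathbb U$ and $\delta:Z\times\mathcal Y\to Z$. With $\delta$ extended to words, it generates the *finite-state policy* $\pi(w)=a(\delta(z_0,w))$.

## 3. Estimation in closed loop

### 3.1. Assumptions on the model

**Assumption 3.1.** The parameter space $\boldsymbol\Theta\subset\mathbb R^d$, $d\ge1$, is compact, and $\theta\mapsto Q_\theta$ is a Lipschitz map from $\boldsymbol\Theta$ to $\mathcal Q_+$.

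We call such a map a *family*. Its entries are bounded below by some $\varepsilon>0$, so it satisfies [1, Assumption 3.1] with $\kappa=1$. The law of the observations is denoted by $\mathbb P^\pi_\theta$.

An *estimator* is a sequence of functions of $(U_0,Y_1,\dots,U_{t-1},Y_t)$. It thus knows the actions taken, and under any fixed policy it is $\sigma(Y_1,\dots,Y_t)$-measurable. It is *consistent at $\theta$ under $\pi$* if it converges to $\theta$ in $\mathbb P^\pi_\theta$-probability.

**Definition 3.1.** For $A=(A_0,\dots,A_d)\in\mathcal Q_0^{d+1}$, let

$$Q^A_\theta\triangleq Q_\theta+A_0+\sum_{i=1}^d\theta_iA_i .$$

The values of $A$ for which $Q^A_\theta\in\mathcal Q_+$ throughout $\boldsymbol\Theta$ form an open neighborhood of $0$. A property holds *for almost every perturbation* if $Q^A$ has it for Lebesgue almost every $A$ in that neighborhood.

**Definition 3.2.** A policy $\pi$ *confounds* $Q,Q'\in\mathcal Q_+$ if there exist $\psi,\psi'\in\Delta$ such that

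$$\psi Q^\pi(w)\mathbf 1=\psi'Q'^{\,\pi}(w)\mathbf 1\quad\text{for all words }w. \tag{1}$$

We denote by $\mathcal C$ the set of pairs $(Q,Q')$ confounded by some policy.

**Lemma 3.1.** *Under Assumption 3.1, if $\theta\ne\theta'$ and $\pi$ confounds $Q_\theta$ and $Q_{\theta'}$, then no estimator is consistent at both $\theta$ and $\theta'$ under $\pi$.*

**Proof.** Let $\mu$ be the law of the observations defined by either side of (1). All entries of the kernel lie in $[\varepsilon,1]$, so $\psi_0Q_\theta(y,u)\ge\varepsilon\psi Q_\theta(y,u)$ entrywise. Hence $\mathbb P^\pi_\theta\ge\varepsilon\mu$, and likewise $\mathbb P^\pi_{\theta'}\ge\varepsilon\mu$. An estimator consistent at both parameters would have two different limits in $\mu$-probability. □

### 3.2. The estimator

Let $\Psi^\theta_t$ be the filter computed with the parameter $\theta$:

$$\Psi^\theta_0=\psi_0,\qquad \Psi^\theta_{t+1}=\frac{\Psi^\theta_tQ_\theta(Y_{t+1},U_t)}{\Psi^\theta_tQ_\theta(Y_{t+1},U_t)\mathbf 1}.$$

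There is a constant $L$ such that, on every path and for all $t$,

$$\|\Psi^\theta_t-\Psi^{\theta'}_t\|\le L|\theta-\theta'| . \tag{2}$$

This is [1, Eq. (22)] for a constant sequence of estimates. It also follows from Birkhoff's theorem [13, Ch. 3]: each step contracts Hilbert's projective metric by a uniform factor, and changing the parameter adds $O(|\theta-\theta'|)$ per step.

The maximum likelihood estimator $\hat\Theta_t$ is any maximizer over $\boldsymbol\Theta$ of

$$\ell_t(\theta)\triangleq\sum_{k=0}^{t-1}\log\bigl(\Psi^\theta_kQ_\theta(Y_{k+1},U_k)\mathbf 1\bigr).$$

Define the *separation* over $n$ steps by

$$\mathcal D_n(\theta,\theta')\triangleq\min\sum_{|w|=n}\bigl|\psi Q_\theta^\pi(w)\mathbf 1-\psi'Q^\pi_{\theta'}(w)\mathbf 1\bigr|, \tag{3}$$

where the minimum is over $\pi\in\Pi$ and $\psi,\psi'\in\Delta$ with $\|\psi-\psi'\|\le L|\theta-\theta'|$. Only finitely many values of $\pi$ enter the sum. By compactness, the minimum is attained and $\mathcal D_n$ is lower semicontinuous.

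The next lemma is a standard chaining estimate.

**Lemma 3.2.** *Let Assumption 3.1 hold, and fix $n$. There is a constant $C$ with the following property. If $|\theta-\theta^*|\le r$ and $\mathcal D_n(\theta^*,\theta)\ge\eta>0$ for all $\theta$ in a set $B\subset\boldsymbol\Theta$, then*

$$\sup_{\pi\in\Pi}\mathbb P^\pi_{\theta^*}(\hat\Theta_t\in B)\le C\exp\Bigl(-\frac{t\eta^4}{Cr^2}\Bigr),\qquad t\ge n .$$

**Proof.** Split $\ell_t(\theta)-\ell_t(\theta^*)$ into $k=\lfloor t/n\rfloor$ blocks of length $n$ and a remainder. Given the past, the mean of a block is minus the relative entropy of the conditional law of its observations under $\theta^*$ with respect to that under $\theta$. By (2) and Pinsker's inequality, this mean is at most $-\mathcal D_n(\theta^*,\theta)^2/2$. Therefore

$$\ell_t(\theta)-\ell_t(\theta^*)\le W(\theta)-\tfrac k2\,\mathcal D_n(\theta^*,\theta)^2,$$

where $W(\theta)$ is the sum of the conditionally centered blocks and the remainder. Note that $W(\theta^*)=0$.

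By (2) and positivity, the summands of $\ell_t$ are uniformly Lipschitz in $\theta$. Azuma's inequality then shows that $W(\theta)-W(\theta')$ has sub-Gaussian norm at most $C_1\sqrt t\,|\theta-\theta'|$. For a process with such increments on a subset of $\mathbb R^d$, the tail form of Dudley's inequality [14, Theorem 8.1.6] gives

$$\mathbb P^\pi_{\theta^*}\Bigl(\sup_{|\theta-\theta^*|\le r}W(\theta)\ge x\Bigr)\le C_2\exp\Bigl(-\frac{x^2}{C_2r^2t}\Bigr),\qquad x>0.$$

If $\hat\Theta_t\in B$, the supremum is at least $k\eta^2/2\ge t\eta^2/(4n)$. None of the constants depends on $\pi$ or $\theta^*$. □

## 4. Products of matrices under feedback

We first reduce all policies to finitely many. Hilbert's basis theorem plays the same role here as in the construction of finite test sets in [15]. Finite unions of subspaces are also used to build automata in [16].

**Lemma 4.1.** *There exist an integer $n\ge1$ and a finite set $\Pi_0$ of finite-state policies, depending only on $N$, $M$ and $\mathbb U$, with the following property. Let $R(y,u)$ be real $2N\times2N$ matrices, $x$ a real row vector and $b$ a real column vector. If some $\pi\in\Pi$ satisfies*

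$$xR^\pi(w)b=0\quad\text{for all } |w|\le n, \tag{4}$$

*then some $\pi'\in\Pi_0$ satisfies $xR^{\pi'}(w)b=0$ for all words $w$.*

**Proof.** Call the restriction of a policy to words of length less than $n$ an *$n$-tree*. There are finitely many $n$-trees, and (4) depends only on the $n$-tree of $\pi$. So the set $V_n$ of triples $(R,x,b)$ satisfying (4) for some $\pi$ is algebraic. These sets decrease with $n$. By Hilbert's basis theorem, $V_n=V_{n+1}$ for some $n\ge1$. Let $Z$ be the set of $n$-trees, and let $\Pi_0$ consist of the policies generated by controllers with state set $Z$.

Fix $R$ and $b$. For a $k$-tree $\tau$, let $W_\tau$ be the subspace of all $x$ with $xR^\tau(w)b=0$ for $|w|\le k$. Since $V_n=V_{n+1}$, each $W_\tau$ with $\tau\in Z$ is covered by the subspaces of the $(n+1)$-trees. A real vector space is not a finite union of proper subspaces, so $W_\tau\subset W_\sigma$ for some $(n+1)$-tree $\sigma$.

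Put $a(\tau)=\sigma(\emptyset)$, and let $\delta(\tau,y)$ be the $n$-tree $w\mapsto\sigma(yw)$. Then

$$W_\tau R\bigl(y,a(\tau)\bigr)\subset W_{\delta(\tau,y)},\qquad W_\tau b=0 .$$

This controller, started at the $n$-tree of $\pi$, generates the required policy. □

From now on, $n$ and $\Pi_0$ are as in Lemma 4.1. Apply the lemma with $R=Q\oplus Q'$, $x=(\psi,\psi')$ and $b=\binom{\mathbf 1}{-\mathbf 1}$. Equality in (1) for words of length $n$ implies equality for shorter words, by summation. We obtain

$$\text{(1) holds for all }|w|=n\ \Longrightarrow\ \text{some policy in }\Pi_0\text{ confounds }Q\text{ and }Q'. \tag{5}$$

In particular, $\mathcal C$ is closed in $\mathcal Q_+^2$.

Next we attach invariants to a finite-state policy $\pi$, for which we fix a controller. Given a nonempty word $v$, choose $m=m(v)\ge1$ with $\delta(z_0,v^m)=\delta(z_0,v^{2m})$. Then

$$Q^\pi\bigl(v^{m(k+1)}\bigr)=Q^\pi(v^m)\,B_v(Q)^k,\qquad k\ge0, \tag{6}$$

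where $B_v(Q)$ is a fixed product of $m|v|$ matrices $Q(y,u)$. If $Q$ is action-free, then $B_v(Q)=Q(v)^m$.

The Perron eigenvalue $\lambda_v(Q)$ of $B_v(Q)$ is real analytic on $\mathcal Q_+$. Substituting (6) in (1), taking $k$th roots and letting $k\to\infty$ gives

$$\pi\text{ confounds }Q\text{ and }Q'\ \Longrightarrow\ \lambda_v(Q)=\lambda_v(Q')\ \text{ for all }v. \tag{7}$$

A tuple of $N\times N$ matrices is *reducible* if its members have a common invariant subspace in $\mathbb C^N$ other than $0$ and $\mathbb C^N$. Otherwise it is *irreducible*. Let $\mathbb V$ be the space of complex tuples $(Q(y))_{y\in\mathcal Y}$ with $\sum_yQ(y)\mathbf 1=0$. It has dimension $D_1$.

**Lemma 4.2.** *The reducible tuples in $\mathbb V$ form an algebraic set $\mathcal R$ of dimension at most $D_1-(M-1)(N-1)$.*

**Proof.** The set is algebraic because Grassmannians are projective. Fix a $k$-dimensional space $W$ of columns, with $0<k<N$. The tuples preserving $W$ form a space of dimension $MN^2-Mk(N-k)$.

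If $\mathbf 1\notin W$, the equation $\sum_yQ(y)\mathbf 1=0$ imposes $N$ independent conditions, and $W$ ranges over a set of dimension $k(N-k)$. If $\mathbf 1\in W$, it imposes $k$ conditions, and $W$ ranges over a set of dimension $(k-1)(N-k)$. In both cases the total dimension is $D_1-(M-1)k(N-k)$. Finally, $k(N-k)\ge N-1$. □

To bound the size of $\mathcal C$, we enclose it in a finite union of complex algebraic cones. The codimension of a cone is at least that of any linear section through the origin. We choose a section on which the actions have no effect.

**Lemma 4.3.** *The set $\mathcal C$ is contained in a finite union of smooth submanifolds of $\mathcal Q^2$ of dimension at most $2D-\alpha$.*

**Proof.** By (5), it suffices to treat the pairs confounded by one finite-state policy $\pi$, with controller $(Z,z_0,a,\delta)$.

*Step 1: the cone.* Let $\mathbb L$ be the space of pairs $(Q,Q')$ of complex arrays such that, for some $s\in\mathbb C$,

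$$\sum_yQ(y,u)\mathbf 1=\sum_yQ'(y,u)\mathbf 1=s\mathbf 1\quad\text{for all }u .$$

It is a vector space of dimension $2D+1$. With $E_{z,z'}$ denoting the matrix units on $Z$, define

$$T_Q(y)\triangleq\sum_{z\in Z}E_{z,\delta(z,y)}\otimes Q\bigl(y,a(z)\bigr).$$

If $e$ is the unit row vector at $z_0$, then for every row vector $x$,

$$(e\otimes x)\,T_Q(w)\mathbf 1=xQ^\pi(w)\mathbf 1 . \tag{8}$$

Below, $f$ and $g$ are complex polynomials in noncommuting variables indexed by $\mathcal Y$. We write $\chi_{f,Q}$ for the characteristic polynomial of $f(T_Q)$. Let $\mathcal Z\subset\mathbb L$ consist of the pairs satisfying the following conditions.

(a) For each $y\in\mathcal Y$, the matrices $B_y(Q)$ and $B_y(Q')$ have a common eigenvalue.

(b) There is a nonzero $x\in\mathbb C^N$ such that, for all $f$ and $g$,

$$(e\otimes x)\,\chi_{f,Q}\bigl(f(T_{Q'})\bigr)\,g(T_{Q'})\mathbf 1=0 .$$

(c) Condition (b) holds with $Q$ and $Q'$ interchanged.

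Every pair confounded by $\pi$ lies in $\mathcal Z$. Indeed, (a) follows from (7). By (1) and (8),

$$(e\otimes\psi')h(T_{Q'})\mathbf 1=(e\otimes\psi)h(T_Q)\mathbf 1$$

for every polynomial $h$. For $h=\chi_{f,Q}(f)\,g$, the right side vanishes by the Cayley–Hamilton theorem. This gives (b) with $x=\psi'$, and (c) is symmetric.

The set $\mathcal Z$ is algebraic. Condition (a) is the vanishing of resultants, while (b) and (c) define projections of closed subvarieties of $\mathbb L\times\mathbb P^{N-1}(\mathbb C)$. It is also invariant under multiplication of $(Q,Q')$ by a nonzero scalar, since in (b) and (c) the scalar can be absorbed into $f$ and $g$. Thus $\mathcal Z$ is a cone, and each of its irreducible components contains $0$.

*Step 2: the action-free section.* The action-free pairs with $s=0$ form the subspace $\mathbb V^2$ of $\mathbb L$. We claim that

$$\dim(\mathcal Z\cap\mathbb V^2)\le2D_1-\alpha . \tag{9}$$

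First consider the pairs in which both tuples are reducible. Let $H=\{c\in\mathbb C^M:\sum_yc_y=0\}$. The formula

$$(Q,Q',c)\longmapsto\bigl((Q(y)+c_yI)_y,\ Q'\bigr)$$

defines a map from $(\mathcal Z\cap\mathcal R^2)\times H$ to $\mathcal R^2$. Its fibers are finite. Indeed, if the image is $(P,Q')$, then (a) requires $(\mu-c_y)^{m(y)}=\nu^{m(y)}$ for some eigenvalues $\mu$ of $P(y)$ and $\nu$ of $Q'(y)$. By Lemma 4.2,

$$\dim(\mathcal Z\cap\mathcal R^2)\le2D_1-2(M-1)(N-1)-(M-1)=2D_1-\alpha .$$

Now let $(Q,Q')\in\mathcal Z\cap\mathbb V^2$ with $Q'$ irreducible. By (8), condition (b) reads

$$x\,\chi_{f,Q}\bigl(f(Q')\bigr)\,g(Q')\mathbf 1=0 .$$

The vectors $g(Q')\mathbf 1$ span $\mathbb C^N$, so $x\,\chi_{f,Q}(f(Q'))=0$ for every $f$.

It follows that $Q'$ is similar to a composition factor of the tuple $T_Q$. To see this, recall the density theorem [17, Theorem 3.2.2]: on finitely many pairwise nonsimilar irreducible tuples, the values of a polynomial can be prescribed arbitrarily. If $Q'$ were not such a factor, some $f$ would equal $I$ at $Q'$ and vanish on every composition factor of $T_Q$. Then $f(T_Q)$ would be nilpotent, so $\chi_{f,Q}(f(Q'))=I$, which forces $x=0$.

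For each $Q$, therefore, $Q'$ lies in finitely many similarity classes, each of dimension at most $N^2-1$. These pairs form a constructible set of dimension at most $D_1+N^2-1$, and

$$(2D_1-\alpha)-(D_1+N^2-1)=(M-1)(N-1)^2-(N-1)\ge0 .$$

Pairs with $Q$ irreducible are treated in the same way using (c). This proves (9).

*Step 3: return to the cone.* If irreducible varieties of dimensions $p$ and $q$ in $\mathbb C^k$ meet, their intersection has dimension at least $p+q-k$ [18, Proposition I.7.1]. Every component of $\mathcal Z$ meets $\mathbb V^2$ at $0$. Hence (9) gives $\dim\mathcal Z\le2D+1-\alpha$.

Since $\mathcal Z$ is a cone, its section $s=1$ has dimension at most $2D-\alpha$. The real points of that section form a real algebraic set of real dimension at most $2D-\alpha$. Such a set is a finite union of smooth manifolds of at most that dimension. □

When one of the two kernels is typical, more can be said. The argument uses the idea that spectral radii of products determine an irreducible representation, which is familiar from marked spectrum rigidity; see, for example, [19].

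**Lemma 4.4.** *For each finite-state policy $\pi$ there are words $v_1,\dots,v_\beta$ such that, with*

$$\Phi_\pi\triangleq(\lambda_{v_1},\dots,\lambda_{v_\beta}):\mathcal Q_+\to\mathbb R^\beta,$$

*the point $\Phi_\pi(Q)$ is a regular value of $\Phi_\pi$ for almost every $Q\in\mathcal Q_+$.*

**Proof.** Restrict the functions $\lambda_v$ to the $D_1$-dimensional set of positive action-free kernels. There $\lambda_v(Q)=\rho(Q(v))^{m(v)}$, where $\rho$ denotes the spectral radius. Let $k$ be the largest dimension of the span of their differentials at a point.

This maximum is attained on an open set. That set contains an irreducible $Q$, by Lemma 4.2 applied to the tuples $(Q(y)-I/M)_y$. Choose $k$ of the functions with independent differentials at $Q$. Near $Q$, their common level set is a connected manifold $\mathcal F$ of dimension $D_1-k$. By the maximality of $k$, every $\lambda_v$ is constant on $\mathcal F$.

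Let $p$ and $q$ be positive left and right Perron vectors of $Q(1)$, with $pq=1$. For every word $w$,

$$\lim_{j\to\infty}\frac{\rho\bigl(Q(1)^jQ(w)\bigr)}{\rho(Q(1))^j}=\rho\bigl(qp\,Q(w)\bigr)=p\,Q(w)\,q .$$

Thus each $Q'\in\mathcal F$ satisfies $p'Q'(w)q'=pQ(w)q$ for all $w$, with $p'$ and $q'$ defined analogously.

A linear realization $w\mapsto pQ(w)q$ has minimal dimension if the vectors $pQ(w)$ span and the vectors $Q(w)q$ span, and any two minimal realizations are similar [20, Ch. 2]. Irreducibility gives both spanning conditions. Hence $Q'(y)=G^{-1}Q(y)G$ for some real invertible $G$.

The vector $G\mathbf 1$ is fixed by the positive stochastic matrix $\sum_yQ(y)$, so we may scale $G$ to satisfy $G\mathbf 1=\mathbf 1$. Consequently $\mathcal F$ lies in a smooth image of a manifold of dimension $N^2-N$, and

$$k\ge D_1-(N^2-N)=\beta .$$

We can therefore choose the words so that $\Phi_\pi$ has rank $\beta$ at one point of $\mathcal Q_+$. By analyticity it has rank $\beta$ almost everywhere, so preimages of null sets are null. The critical values form a null set by Sard's theorem. □

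## 5. Main results

We begin with a criterion that applies to every family.

**Theorem 5.1.** *Under Assumption 3.1, the following are equivalent.*

(i) *Some estimator is consistent at every $\theta\in\boldsymbol\Theta$ under every policy.*

(ii) *For each policy in the finite set $\Pi_0$, some estimator is consistent at every $\theta\in\boldsymbol\Theta$.*

(iii) *$(Q_\theta,Q_{\theta'})\notin\mathcal C$ whenever $\theta\ne\theta'$.*

(iv) *For each $r>0$ there is a constant $C$ such that, for all $t\ge1$,*

$$\sup_{\theta^*\in\boldsymbol\Theta}\ \sup_{\pi\in\Pi}\ \mathbb P^\pi_{\theta^*}\bigl(|\hat\Theta_t-\theta^*|\ge r\bigr)\le Ce^{-t/C}.$$

**Proof.** Clearly (iv) implies (i), and (i) implies (ii). By (5) and Lemma 3.1, (ii) implies (iii).

Assume (iii). By (5), $\mathcal D_n$ is positive on the compact set $\{|\theta-\theta'|\ge r\}$. Being lower semicontinuous, it is bounded away from zero there. Lemma 3.2, with radius $\operatorname{diam}\boldsymbol\Theta$, gives (iv). □

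**Theorem 5.2.** (i) *Let Assumption 3.1 hold, and suppose that*

$$2d<(M-1)(2N-1).$$

*Then almost every perturbation satisfies the conditions of Theorem 5.1.*

(ii) *Suppose that $2d\ge(M-1)(2N-1)$ and that the compact set $\boldsymbol\Theta$ has nonempty interior. Then there are a smooth family and a constant policy such that, for every family sufficiently close in the uniform norm, no estimator is consistent at every $\theta$ under that policy.*

**Proof.** (i) Suppose that $(Q^A_\theta,Q^A_{\theta'})=(P,P')\in\mathcal C$, with $\theta_i\ne\theta'_i$ for some $i$. These two equations can be solved for $A_0$ and $A_i$. They express $A$ as a locally Lipschitz function of

$$\bigl(\theta,\ \theta',\ (P,P'),\ (A_j)_{j\ne0,i}\bigr).$$

By Lemma 4.3, these variables range over a set of Hausdorff dimension at most

$$2d+(2D-\alpha)+(d-1)D<(d+1)D .$$

The values of $A$ that violate Theorem 5.1(iii) therefore form a null set.

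(ii) Fix an action $u_0$, and let $\bar Q$ be the kernel whose entries all equal $1/(MN)$. The affine map

$$\zeta(Q)\triangleq\bigl((Q-\bar Q)(y,u_0)\mathbf 1\bigr)_{y<M}$$

sends $\mathcal Q$ onto $E=(\mathbb R^N)^{M-1}$. Let $E_0\subset E$ consist of the tuples of constant vectors, and let $E_1$ be a complement, so that $\dim E_1=(M-1)(N-1)$.

If $\zeta(Q)=\zeta(Q')\in E_0$, then under the constant action $u_0$ both kernels produce independent observations with the same distribution. They are therefore confounded.

Since $2d\ge\alpha$, we can write $E_0=F_1\oplus F_2$ with $\dim(E_1\oplus F_i)\le d$ for $i=1,2$. Choose distinct interior points $\theta^1,\theta^2$. Take a smooth family with $Q_{\theta^i}=\bar Q$ such that the derivative of $\zeta(Q_\theta)$ at $\theta^i$ has range $E_1\oplus F_i$. Positivity is ensured by scaling $Q_\theta-\bar Q$.

Regard $(\theta,\theta')\mapsto(\zeta(Q_\theta),\zeta(Q_{\theta'}))$ as a map into the $\alpha$-dimensional quotient $E^2/\{(x,x):x\in E_0\}$. It vanishes at $(\theta^1,\theta^2)$ and has surjective derivative there. Its restriction to a suitable small $\alpha$-dimensional disc is thus a diffeomorphism onto a neighborhood of $0$.

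By the stability of the Brouwer degree, every uniformly close continuous map has a zero in this disc. Such a zero is a confounded pair of distinct parameters, and Lemma 3.1 applies. □

Allowing a null set of exceptional parameters changes the threshold from linear to quadratic in $N$.

**Theorem 5.3.** (i) *Let Assumption 3.1 hold, and suppose that*

$$d<(M-1)N^2 .$$

*Then, for almost every perturbation and Lebesgue almost every $\theta^*\in\boldsymbol\Theta$, there is a constant $C$, depending on both, such that*

$$\sup_{\pi\in\Pi}\mathbb E^\pi_{\theta^*}\bigl[|\hat\Theta_t-\theta^*|^2\bigr]\le\frac Ct,\qquad t\ge1 .$$

(ii) *Suppose that $d\ge(M-1)N^2$ and that the compact set $\boldsymbol\Theta$ has nonempty interior. Then there are a smooth family and a constant policy such that, for every family sufficiently close in the $C^1$ norm, no estimator is consistent at almost every $\theta$ under that policy.*

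**Proof.** (i) Extend the family to a Lipschitz map from $\mathbb R^d$ to $\mathcal Q$. By Rademacher's theorem it is differentiable almost everywhere. Call $\theta^*$ *regular* for a family if the following hold.

(R1) $(Q_{\theta^*},Q_\theta)\notin\mathcal C$ for all $\theta\in\boldsymbol\Theta\setminus\{\theta^*\}$.

(R2) The family is differentiable at $\theta^*$, and for each $\pi\in\Pi_0$ the derivative of $\theta\mapsto\Phi_\pi(Q_\theta)$ at $\theta^*$ is injective.

*Step 1: almost every parameter is regular.* Fix a point of differentiability $\theta^*$, and use $P=Q^A_{\theta^*}$ and $A_1,\dots,A_d$ as coordinates for $A$. By Lemma 4.4, for almost every $P$, each set

$$\mathcal F_\pi\triangleq\Phi_\pi^{-1}\bigl(\Phi_\pi(P)\bigr),\qquad\pi\in\Pi_0,$$

is a manifold of dimension $D-\beta$, and the null space $\mathcal K_\pi$ of the derivative of $\Phi_\pi$ at $P$ has the same dimension. Fix such a $P$.

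If (R1) fails for $Q^A$, then (5) and (7) give $Q^A_\theta=P'\in\mathcal F_\pi$ for some $\pi\in\Pi_0$ and some $\theta$ with a coordinate $\theta_i\ne\theta_i^*$. This determines $A_i$ as a locally Lipschitz function of $\theta$, $P'$ and the remaining $A_j$.

If (R2) fails, the derivative of $Q^A_\theta$ at $\theta^*$ sends some $h$ with a coordinate $h_i\ne0$ to an element $K$ of some $\mathcal K_\pi$. This determines $A_i$ as a locally Lipschitz function of $h$, $K$ and the remaining $A_j$.

In either case, $(A_1,\dots,A_d)$ lies in a set of Hausdorff dimension at most

$$d+(D-\beta)+(d-1)D<dD .$$

So $\theta^*$ is regular for almost every $A$. Regularity is a Borel condition on $(A,\theta^*)$, since $\mathcal C$ is relatively closed and the derivative is a Borel function. By Fubini's theorem, for almost every $A$, almost every $\theta^*$ is regular. We fix such a pair and drop $A$ from the notation.

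*Step 2: linear separation.* We claim that, for some $\gamma>0$,

$$\mathcal D_n(\theta^*,\theta)\ge\gamma|\theta-\theta^*|\quad\text{for all }\theta\in\boldsymbol\Theta. \tag{10}$$

Otherwise there are $\theta^j\ne\theta^*$ with $\mathcal D_n(\theta^*,\theta^j)/r_j\to0$, where $r_j=|\theta^j-\theta^*|$. By (R1), (5) and lower semicontinuity, $r_j\to0$.

Take minimizers $\pi_j,\psi_j,\psi'_j$ in (3). Along a subsequence, all the $\pi_j$ have the same $n$-tree $\pi$, and

$$\psi_j\to\psi,\qquad\frac{\psi'_j-\psi_j}{r_j}\to\dot\psi,\qquad\frac{\theta^j-\theta^*}{r_j}\to h\ne0 .$$

The middle sequence is bounded because of the constraint in (3).

Write $Q=Q_{\theta^*}$. For matrices and eigenvalues, let a dot denote the derivative at $\theta^*$ in the direction $h$. Dividing by $r_j$ and passing to the limit yields

$$\dot\psi\,Q^\pi(w)\mathbf 1+\psi\,\dot Q^\pi(w)\mathbf 1=0 \tag{11}$$

for $|w|\le n$, where $\dot Q^\pi(w)$ is the derivative of the whole product. This is (4) with

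$$R=\begin{pmatrix}Q&\dot Q\\0&Q\end{pmatrix},\qquad x=(\psi,\dot\psi),\qquad b=\begin{pmatrix}0\\\mathbf 1\end{pmatrix}.$$

By Lemma 4.1, after replacing $\pi$ by a policy in $\Pi_0$, equation (11) holds for all words.

Fix a nonempty word $v$, and put $B=B_v(Q)$ and $\lambda=\lambda_v(Q)$. The powers $(B/\lambda)^k$ converge to the positive Perron projection $J$. Hence

$$\frac1{k\lambda^{k-1}}\sum_{i=0}^{k-1}B^i\dot BB^{k-1-i}\longrightarrow J\dot BJ=\dot\lambda J .$$

Substitute (6) in (11) and divide by $k\lambda^{k-1}$. The terms in which $B^k$ is not differentiated tend to zero, so

$$\dot\lambda\;\psi Q^\pi(v^m)J\mathbf 1=0 .$$

The second factor is positive. Thus $\dot\lambda_v=0$ for every $v$, which contradicts (R2). This proves (10).

*Step 3: the rate.* Apply Lemma 3.2 with $\eta=\gamma r/2$. For $t\ge n$ and $r>0$ we obtain

$$\sup_{\pi\in\Pi}\mathbb P^\pi_{\theta^*}\bigl(r/2<|\hat\Theta_t-\theta^*|\le r\bigr)\le C_1e^{-tr^2/C_1}.$$

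Taking $r=2^j/\sqrt t$ for $j\ge1$ bounds the mean square error by

$$\frac1t\Bigl(1+C_1\sum_{j\ge1}4^je^{-4^j/C_1}\Bigr).$$

The times $t<n$ are covered by enlarging the constant.

(ii) Fix $u_0$ and a kernel $\bar Q\in\mathcal Q_+$ whose tuple $(\bar Q(y,u_0))_y$ is irreducible. The real invertible matrices $G$ with $G\mathbf 1=\mathbf 1$ act by conjugation on the $D_1$-dimensional affine space of tuples with $\sum_yQ(y,u_0)\mathbf 1=\mathbf 1$. The orbit map of the chosen tuple has injective derivative at $I$. Indeed, by Schur's lemma a matrix commuting with the tuple is scalar, and it is zero if it annihilates $\mathbf 1$.

Choose an affine slice through this tuple, transversal to its orbit, of dimension $D_1-(N^2-N)=\beta$. By the inverse function theorem, every $Q$ near $\bar Q$ has a unique representation

$$Q(\cdot,u_0)=G^{-1}\phi(Q)\,G$$

with $G$ near $I$ and $\phi(Q)$ in the slice. The map $\phi$ is a submersion.

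If $\phi(Q)=\phi(Q')$, then $Q'(\cdot,u_0)=G^{-1}Q(\cdot,u_0)G$ for some $G$ near $I$ with $G\mathbf 1=\mathbf 1$. The constant policy $u_0$ then confounds $Q$ and $Q'$: take $\psi$ uniform and $\psi'=\psi G\in\Delta$.

Choose distinct interior points $\theta^1,\theta^2$, and a smooth family with $Q_{\theta^1}=Q_{\theta^2}=\bar Q$ for which $\theta\mapsto\phi(Q_\theta)$ is a submersion at both points. For every $C^1$-close family, this map is a submersion on two disjoint balls whose images share a nonempty open set.

By Fubini's theorem in local coordinates, the image of a full-measure subset of either ball contains almost every point of that open set. Every full-measure subset of $\boldsymbol\Theta$ therefore contains two distinct parameters confounded by the constant policy. Lemma 3.1 completes the proof. □

**Remark 5.1.** Since $\alpha\ge3$, almost every perturbation of a one-parameter family satisfies [1, Assumption 3.2], with the estimator knowing the actions. For $N=M=3$, the two theorems allow $4$ and $17$ parameters, respectively. Their upper bounds extend to randomized policies, by conditioning on the randomization.

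**Remark 5.2.** Although the number of actions is irrelevant, its finiteness is essential. Let $M=2$, $\mathbb U=[-1,1]$ and $\boldsymbol\Theta=[0,1]$. Let all entries of $Q_\theta(1,u)$ equal $(2+u\theta)/(4N)$, and all entries of $Q_\theta(2,u)$ equal $(2-u\theta)/(4N)$.

Consider any uniformly close family that is continuous in $u$. After every history, the difference between the probabilities of observing $1$ under $\theta=1$ and under $\theta=0$ is negative at $u=-1$ and positive at $u=1$. A policy that always selects a zero of this difference makes the two observation laws identical.

## 6. Conclusion

For positive finite models, the existence of an estimator that is consistent under every policy is decided by finitely many finite-state policies. For generic families it is guaranteed below sharp dimension thresholds that involve only the numbers of states and observations.

Two limitations remain. Our perturbations range over all kernels, so they need not preserve a product form $P(u)O(y)$. Theorem 5.1 applies to positive families of that form, but their generic thresholds may be different. Also, for $2d<\alpha$ we prove consistency at every parameter, but the rate $1/t$ only at almost every parameter. We do not know whether this rate generically holds uniformly in the parameter.

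## References

[1] S.-P. Hsu, A. Arapostathis, On the adaptive control of a class of partially observed Markov decision processes, J. Math. Anal. Appl. (2011), doi:10.1016/j.jmaa.2011.03.004.

[2] P. Mandl, Estimation and control in Markov chains, Adv. in Appl. Probab. 6 (1974) 40–60.

[3] V. Borkar, P. Varaiya, Adaptive control of Markov chains, I: Finite parameter set, IEEE Trans. Automat. Control 24 (1979) 953–957.

[4] M. Jafarnia-Jahromi, R. Jain, A. Nayyar, Online learning for unknown partially observable MDPs, arXiv:2102.12661.

[5] T. Petrie, Probabilistic functions of finite state Markov chains, Ann. Math. Statist. 40 (1969) 97–115.

[6] E.S. Allman, C. Matias, J.A. Rhodes, Identifiability of parameters in latent structure models with many observed variables, Ann. Statist. 37 (2009) 3099–3132.

[7] M. Zubia, N. Jansen, On the computational complexity of hidden Markov model identification, arXiv:2610.09104.

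[8] J. Zhang, S. Amin, J. Zhang, P. Jaillet, From likelihood convergence to parameter convergence in POMDPs, arXiv:2611.12575.

[9] S. Shaw, T. Manderson, C. Kessens, N. Roy, Toward learning POMDPs beyond full-rank actions and state observability, arXiv:2601.18930.

[10] A. Russo, A.M. Metelli, M. Restelli, Spectral learning for infinite-horizon average-reward POMDPs, in: Advances in Neural Information Processing Systems, vol. 38, 2025.

[11] T. Sauer, J.A. Yorke, M. Casdagli, Embedology, J. Stat. Phys. 65 (1991) 579–616.

[12] J.-P. Gauthier, I. Kupka, Observability for systems with more outputs than inputs and asymptotic observers, Math. Z. 223 (1996) 47–78.

[13] E. Seneta, Non-negative Matrices and Markov Chains, second ed., Springer-Verlag, New York, 1981.

[14] R. Vershynin, High-Dimensional Probability, Cambridge University Press, Cambridge, 2018.

[15] M.H. Albert, J. Lawrence, A proof of Ehrenfeucht's conjecture, Theoret. Comput. Sci. 41 (1985) 121–123.

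[16] J. Bell, D. Smertnig, Noncommutative rational Pólya series, Selecta Math. (N.S.) 27 (2021).

[17] P. Etingof et al., Introduction to Representation Theory, Amer. Math. Soc., Providence, RI, 2011.

[18] R. Hartshorne, Algebraic Geometry, Springer-Verlag, New York, 1977.

[19] M. Bridgeman, R. Canary, F. Labourie, A. Sambarino, The pressure metric for Anosov representations, Geom. Funct. Anal. 25 (2015) 1089–1179.

[20] J. Berstel, C. Reutenauer, Noncommutative Rational Series with Applications, Cambridge University Press, Cambridge, 2011.
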